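\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\ex}{ex}

\title{The Connectivity of Boolean Satisfiability with Large Steps:\\
Thresholds for Formulas and Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the solution graph of a Boolean formula, an edge changes one variable. For
formulas and circuits over a fixed finite set $B$ of Boolean functions,
Schwerdtfeger proved that connectivity and $st$-connectivity of this graph are
either in P, with linear diameter, or PSPACE-complete, with exponential
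worst-case diameter. He proposed to study the graph in which an edge changes up
to $d$ variables, for fixed $d$.

We show that his dichotomy holds for every fixed $d$, and that a third case
appears when $d$ grows with the number $n$ of variables. For every $B$ we
determine two explicit thresholds $\alpha\le\beta$ such that, for each fixed
$\varepsilon>0$ and each polynomial-time computable $d=d(n)\ge1$, the following
holds. If $d\le(\alpha-\varepsilon)n$, both problems are PSPACE-complete and the
diameter can be $2^{\Omega(n)}$. If $d\ge\alpha n$, the diameter is at most
linear. If $\alpha n\le d\le(\beta-\varepsilon)n$, then $st$-connectivity is
NP-complete, and connectivity is NP-hard, coNP-hard and in
$\mathrm{ZPP}^{\mathrm{NP}}$. If $d\ge\beta n$, both problems are in P. The
thresholds split the hard side of the dichotomy into infinitely many cases, with
$\alpha=\frac12,\ \frac13,\ \frac8{25},\ 14\sqrt{15}-54,\ \dots$
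We also determine the thresholds for partially quantified formulas.
\end{abstract}

\section{Introduction}

The solutions of a Boolean formula form a graph once we say which changes of an
assignment count as one step. The usual choice is the flip of a single variable.
Here a step may flip up to $d$ variables. We study how the diameter of the graph,
and the complexity of its connectivity and $st$-connectivity problems, depend on
$d$ and on the connectives from which the formula is built.

For $d=1$ these questions are well understood. Gopalan et al.\ \cite{gop} began
their study for constraint satisfaction problems, and Schwerdtfeger completed
that classification \cite{csp}. He also classified formulas and circuits over any
finite set $B$ of Boolean functions \cite{sch,diss}. If the functions in $B$ are
all monotone, all affine, or all 0-separating, both problems are in P and the
diameter is linear. For all other $B$ they are PSPACE-complete and the diameter
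can be exponential. The extension to fixed $d>1$ is posed as an open direction in
\cite[Section~6]{sch}.

Larger steps are natural in two settings. In random satisfiability, clusters of
solutions can be separated by a Hamming distance linear in the number $n$ of
variables \cite{art}. In reconfiguration, rules that move several tokens at once
have been studied for graph problems \cite{ks,hos}. The result closest in spirit
to ours is due to Hirahara et al.\ \cite{hos}: independent set reconfiguration is
in NP when all but logarithmically many tokens may move, because an extremal bound
on set families limits the length of shortest paths. We know of no earlier
classification of $B$-formulas or $B$-circuits for $d>1$.

Our main result, Theorem~\ref{thm:main}, treats all finite $B$ and all step sizes
except for windows of width $o(n)$ below two thresholds $\alpha n$ and $\beta n$.
At $\alpha n$ the worst-case diameter drops from exponential to at most linear,
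and $st$-connectivity drops from PSPACE-complete to NP-complete. At $\beta n$ both
problems become tractable. The theorem of \cite{sch} is the case $d=1$.

For unrestricted formulas, $\alpha=1/2$ is the threshold of Plotkin's bound for
codes \cite{plo}. Other sets $B$ that are equally hard for $d=1$ lose their
hardness earlier. For self-dual connectives, a parity argument on cycles of the
hypercube gives $\alpha=1/3$. For connectives that are 0-separating of degree $k$,
the value of $\alpha$ comes from a trade-off between the minimum distance of a
code and the $k$-wise intersections of its words.

We first fix the central notions.

\begin{defn}
For $u,v\in\{0,1\}^n$, let $|u|$ be the Hamming weight, $|u-v|$ the Hamming
distance, and $\ol u$ the complement of $u$. The constant vectors are $\zero$ and
$\one$. A \emph{common zero} of several vectors is a position in which all of them
are $0$.

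Let $f$ be an $n$-ary Boolean function, or a formula or circuit for it, and let
$1\le d\le n$. The \emph{solution graph $G_d(f)$ with step size $d$} has the
vertex set $f^{-1}(1)$, and distinct solutions $u,v$ are adjacent iff
$|u-v|\le d$. Its \emph{diameter} is the largest shortest-path distance between two
vertices of the same component. The empty graph counts as connected.

A \emph{step function} is a function $d(n)\in\{1,\dots,n\}$ computable in time
polynomial in $n$.
\end{defn}

\section{Connectivity of CNF-Formulas}

Our PSPACE-hardness proofs and our examples of large diameter start from two
results on single flips. The form of the first, with two known solutions, is what
the reduction of Gopalan et al.\ produces; see also \cite[Section~2]{sch}.

\begin{lem}[{\cite[Lemma 3.6]{gop}}]\label{lem:gop1}
For every language in \textup{PSPACE}, one can map each word $w$ in polynomial
time to a 3-CNF-formula $\phi$ and two of its solutions with the following
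property. If $w$ is in the language, $G_1(\phi)$ is connected. If not, the two
solutions lie in different components.
\end{lem}

\begin{lem}[{\cite[Lemma 3.7]{gop}}]\label{lem:gop2}
For even $\nu$ there is a 3-CNF-formula $\phi$ with $\nu$ variables and
$O(\nu^2)$ clauses such that $G_1(\phi)$ is a path of length at least $2^{\nu/2}$.
\end{lem}

\section{Circuits, Formulas, and Post's Lattice}

Let $B$ be a finite set of Boolean functions. A \emph{$B$-circuit} is a circuit
whose gates compute functions from $B$, and a \emph{$B$-formula} is a formula with
connectives from $B$. Constants are available only if $B$ provides them. The
functions so expressible form the \emph{clone} $[B]$. We need the following
clones.
\begin{itemize}
\item $\cl M$ and $\cl L$ consist of the monotone and the affine functions.
\item $\cl D$ consists of the \emph{self-dual} functions, those with
$f(\ol x)=\neg f(x)$.
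\item $\cl S_0$ consists of the functions whose non-solutions have a common zero,
and $\cl S_1$ of those whose solutions have a common one.
\item $\cl S_0^k$, for $k\ge2$, consists of the functions for which any $k$
non-solutions, not necessarily distinct, have a common zero.
\item $\cl D_1,\cl S_{02},\cl S_{12},\cl S_{02}^k$ arise from
$\cl D,\cl S_0,\cl S_1,\cl S_0^k$ by also requiring $f(\zero)=0$ and $f(\one)=1$.
\end{itemize}
By Post's classification \cite{post} (see \cite{bloc}), every $B$ falls under
exactly one row of Table~\ref{tab}, with a unique $k$ in the last row. The table
also defines the thresholds $\alpha$ and $\beta$. In it,
\[
\theta_2=\frac8{25},\qquad \theta_3=14\sqrt{15}-54,\qquad
\theta_k=\frac1{k+c_k}\ \ (k\ge4),\quad
c_k=\min_{0<p\le1}\frac{1+p+\dots+p^{k-1}}{2p}.
\]
Thus $\theta_3\approx0.2218$, $\theta_4\approx0.1723$, and always
$0<\theta_k<1/k$.

\begin{table}[ht]
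\centering
\begin{tabular}{llcc}
\toprule
Type & Condition & $\alpha$ & $\beta$\\
\midrule
0 & $B\subseteq\cl M$, $B\subseteq\cl L$, or $B\subseteq\cl S_0$ & $0$ & $0$\\
I & $\cl S_{12}\subseteq[B]$ & $1/2$ & $1$\\
II & $\cl D_1\subseteq[B]\subseteq\cl D$ & $1/3$ & $1/2$\\
III & $\cl S_{02}^k\subseteq[B]\subseteq\cl S_0^k$, $k\ge2$ & $\theta_k$ & $1/k$\\
\bottomrule
\end{tabular}
\caption{The types of sets $B$ and their thresholds.}\label{tab}
\end{table}

Membership of a function in $[B]$ does not by itself give a short $B$-formula. The
next two lemmas provide the short formulas we need. The first uses the familiar
device of simulating constants by variables, as in Lewis \cite{lew}. As in
\cite{sch}, it controls the size by keeping the depth logarithmic.

A \emph{standard formula} uses $\neg$ and binary $\wedge,\vee$. We assume that all
its variables occur in it. Parities, iterated sums and comparisons have standard
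formulas of logarithmic depth that can be constructed in polynomial time
\cite{vol}.

\begin{lem}\label{lem:trans}
Let an $n$-ary $f$ be given by a standard formula of depth at most $h$. In each of
the following cases, a $B$-formula for $f$ can be computed in time
$2^{O(h)}n^{O(1)}$.
\begin{enumerate}
\item[(a)] $\cl S_{12}\subseteq[B]$, $f\le x_n$, and $f(\one)=1$.
\item[(b)] $\cl D_1\subseteq[B]$, $f$ is self-dual, and $f(\one)=1$.
\item[(c)] $\cl S_{02}\subseteq[B]$, $f(\zero)=0$, and we are given a $B$-formula
$\mu\le f$ of depth at most $h$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $g(u,v,w)$ be $u\wedge(v\vee\neg w)$, $\mathrm{maj}(u,v,\neg w)$, or
$u\vee(v\wedge\neg w)$, respectively. Then $g\in[B]$, $g(\zero)=0$, $g(\one)=1$,
and $\{g,0,1\}$ generates all Boolean functions. Replacing connectives one by one
gives a $\{g\}$-formula $\psi(x,v_0,v_1)$ of depth $O(h)$ with
$\psi(x,0,1)=f(x)$.

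(a) Here $\wedge\in[B]$. Take $x_n\wedge\psi(x,\bigwedge_ix_i,x_n)$. It agrees with
$f$ if $x_n=0$, and also if $x_n=1$ and $x\ne\one$. At $x=\one$ all arguments are
$1$, so its value is $1$.

(b) Since $g(u,v,1)=u\wedge v$, a balanced tree $\pi$ of gates $g(\cdot,\cdot,x_n)$
computes $\bigwedge_ix_i$ whenever $x_n=1$. As in (a), $\psi(x,\pi,x_n)$ agrees with
$f$ for $x_n=1$. Both functions are self-dual, so they agree everywhere.

(c) Here $\vee\in[B]$. Take $\mu\vee\psi(x,\mu,\bigvee_ix_i)$. It agrees with $f$ if
$\mu(x)=1$, and also if $\mu(x)=0$ and $x\ne\zero$. At $x=\zero$ all arguments are
$0$, so its value is $0$.

Finally, replace $g,\wedge,\vee$ by fixed $B$-formulas. The depth is $O(h+\log n)$.
\end{proof}

To apply case (c) we must construct $\mu$. For $C\subseteq\{0,1\}^b$ and a vector
$y$ consisting of $N$ blocks of length $b$, define the \emph{excess} of $y$ as
\[
\ex(y)=\min_{u\in C^N}\bigl|\{i: y_i=1,\ u_i=0\}\bigr|.
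\]
It is monotone in $y$, it is the sum of the excesses of the blocks, and it is at
most the Hamming distance from $y$ to $C^N$.

\begin{lem}\label{lem:guard}
Let $\cl S_{02}^k\subseteq[B]$. Fix $0<\sigma'<\sigma$ and a nonempty
$C\subseteq\{0,1\}^b$ in which any $k$ words, not necessarily distinct, have at
least $k\sigma b$ common zeros. In time polynomial in $N$ one can construct a
$B$-formula $\mu$ of depth $O(\log N)$ with $\mu(y)=0$ for all $y\in\{0,1\}^{bN}$
with $\ex(y)\le\sigma'bN$.
\end{lem}

The second step of the proof is a weak form of the approximate threshold formulas
of Cohen et al.\ \cite{coh}. We include it for completeness. It uses the explicit
8-regular Margulis--Gabber--Galil multigraphs on $\mathbb Z_s^2$, whose nontrivial
eigenvalues have absolute value at most $5\sqrt2$ for every $s$
\cite[Section~8]{hlw}.

\begin{proof}
\emph{Step 1.} For a constant $r$, define $g$ on vectors of $r$ blocks by $g(v)=1$
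iff $\ex(v)\ge\sigma br$. Take $k$ non-solutions of $g$, and words of $C^r$ that
attain their excesses. These words have at least $k\sigma br$ common zeros, and
each of the non-solutions is $1$ in fewer than $\sigma br$ of these positions. So
the non-solutions have a common zero. Hence $g\in\cl S_0^k$, and in particular
$g(\one)=1$. Since $g(\zero)=0$, we have $g\in[B]$.

Apply $g$ to all $N^r$ tuples of $r$ blocks of $y$. If $\ex(y)\le\sigma'bN$, then by
Chebyshev's inequality at most a fraction $1/(4r(\sigma-\sigma')^2)$ of the results
are $1$. Choose $r$ so that this is at most $1/(8k)$. List each result between one
and four times to obtain $4^j$ values, $j=O(\log N)$. At most a fraction $1/(2k)$ of
them are $1$.

\emph{Step 2.} A fixed power of the above multigraphs has constant degree $\Delta$
and nontrivial eigenvalues of absolute value at most $\Delta/(4k)$. Place the $4^j$
values on the vertices of such a graph. At each vertex, compute whether at least
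$\Delta/k$ of its $\Delta$ neighbors carry a $1$. This threshold function lies in
$\cl S_{02}^k$.

Suppose a fraction $\eta\le1/(2k)$ of the values are $1$. The fraction of ones among
the neighbors of a random vertex has mean $\eta$ and variance at most
$\eta/(16k^2)$. By Chebyshev's inequality, at most a fraction $\eta/4$ of the new
values are $1$. Keep a fixed quarter of the new values; among these the fraction is
at most $\eta$. After $j$ such rounds one value remains, and it is $0$. We have used
$O(\log N)$ layers of two fixed functions from $[B]$.
\end{proof}

\section{Computational and Structural Thresholds for Connectivity}

For a step function $d$ we consider the following problems, where $n$ is the number
of variables of the input.
\begin{itemize}
\item $\textsc{BF-Conn}_d(B)$: decide for a $B$-formula $\phi$ whether
$G_{d(n)}(\phi)$ is connected.
\item $\textsc{st-BF-Conn}_d(B)$: decide for a $B$-formula $\phi$ and two solutions
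whether they lie in the same component of $G_{d(n)}(\phi)$.
\end{itemize}
For $B$-circuits we write $\textsc{Circ-Conn}_d(B)$ and
$\textsc{st-Circ-Conn}_d(B)$. Hardness refers to polynomial-time many-one
reductions. Implied constants may depend on $B$ and $\varepsilon$.

\begin{thm}\label{thm:main}
Let $B$ be a finite set of Boolean functions, let $\alpha,\beta$ be as in
Table~\ref{tab}, and let $\varepsilon>0$. For every step function $d$:
\begin{enumerate}
\item If $d(n)\ge\beta n$ for all large $n$, the four problems are in \textup{P}.
\item If $\alpha n\le d(n)\le(\beta-\varepsilon)n$ for all large $n$, then
\begin{enumerate}
\item the two $st$-connectivity problems are \textup{NP}-complete,
\item the two connectivity problems are \textup{NP}-hard, \textup{coNP}-hard, and in
$\mathrm{ZPP}^{\mathrm{NP}}$.
\end{enumerate}
\item If $d(n)\le(\alpha-\varepsilon)n$ for all large $n$, the four problems are
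\textup{PSPACE}-complete.
\end{enumerate}
For all integers $1\le d\le n$:
\begin{enumerate}
\setcounter{enumi}{3}
\item If $d\ge\alpha n$, then $G_d(f)$ has diameter
$O\bigl(n/(d+1-\alpha n)\bigr)$ for every $n$-ary $f\in[B]$. This is $O(n)$, and it
is $O(1)$ if $d\ge(\alpha+\varepsilon)n$.
\item If $d\le(\alpha-\varepsilon)n$ and $n$ is large, there is a $B$-formula $\phi$
with $n$ variables and size $n^{O(1)}$ such that $G_d(\phi)$ has diameter
$2^{\Omega(n)}$.
\end{enumerate}
\end{thm}

In particular, the dichotomy of \cite{sch} holds with the same boundary for every
step function $d(n)=o(n)$. For $d(n)=\lceil\delta n\rceil$ with any rational
$\delta\in(0,1]$, exactly one of the cases 1--3 applies, also when $\delta$ equals a
threshold. By 2(b), connectivity in the intermediate range is equivalent to
satisfiability under zero-error randomized Turing reductions.

The next three subsections contain the proof. A formula is a special circuit, so we
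prove upper bounds for circuits and lower bounds for formulas. The finitely many
exceptional values of $n$ are handled by exhaustive search. We may decrease
$\varepsilon$ whenever convenient.

\subsection{The Easy Side}

\begin{lem}\label{lem:type0}
Statements 1 and 4 hold for type 0.
\end{lem}

\begin{proof}
If $f\in\cl M\cup\cl S_0$, then $G_1(f)$ is connected and has diameter at most $n+2$
\cite[Lemmas 7 and 8]{sch}. Taking every $d$-th vertex of a path shows that $G_d(f)$
is connected and has diameter $O(n/d)$.

Let $B\subseteq\cl L$. For $d=1$ the problems are in P and the diameter is at most
$n$ \cite[Lemma~9]{sch}. Let $d\ge2$. Two solutions differ in an even number of the
variables on which $f$ depends. Flip these in pairs and the other differing variables
singly, and take every $\lfloor d/2\rfloor$-th vertex. Again $G_d(f)$ is connected
and has diameter $O(n/d)$.
\end{proof}

The other statements are vacuous for type 0. From now on $B$ has type I, II or III.
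Call a solution a \emph{peak} if it has no coordinatewise larger neighbor in
$G_d(f)$. Every solution is connected to a peak.

\begin{lem}\label{lem:raise}
Let $f\in\cl S_0^k$, and let $u^1,\dots,u^k\ne\one$ be solutions, not necessarily
distinct, with at most $kd$ common zeros. Then some $u^j$ is not a peak. Given a
circuit for $f$, such a $j$ can be found in polynomial time.
\end{lem}

\begin{proof}
Split the common zeros into sets $Z_1,\dots,Z_k$ of size at most $d$. If $Z_j$ is
empty, put any one zero position of $u^j$ into it. Obtain $v^j$ from $u^j$ by
setting the positions in $Z_j$ to $1$. The vectors $v^1,\dots,v^k$ have no common
zero, so some $v^j$ is a solution. It is a larger neighbor of $u^j$.
\end{proof}

\begin{lem}
If $d\ge\beta n$, then $G_d(f)$ is connected for every $n$-ary $f\in[B]$.
\end{lem}

\begin{proof}
For type I the graph is complete. For type III we have $kd\ge n$, so
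Lemma~\ref{lem:raise} with $u^1=\dots=u^k$ shows that $\one$ is the only peak.

For type II, let $u\ne v$ be solutions. Starting at $u$, flip all $n$ variables one
at a time, beginning with those in which $u$ and $v$ differ. Then flip them again in
the same order. This gives a cycle of length $2n$ through $u$ and $v$ whose opposite
vertices are complementary, so it has exactly $n$ non-solutions.

If $u$ and $v$ are not connected, each of the two arcs between them contains $d$
consecutive non-solutions. As $2d\ge n$, there are no further non-solutions, and $f$
changes its value exactly four times along the cycle. But by self-duality it changes
the same odd number of times on both halves between $u$ and $\ol u$, a
contradiction.
\end{proof}

This proves statement 1.

\subsection{The Intermediate Range}

We begin with the extremal problem behind the numbers $\theta_k$.

\begin{lem}\label{lem:theta}
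Over all random variables $p$ with finitely many values in $[0,1]$, the maximum of
$\min\{\Ex[2p(1-p)],\ \Ex[p^k]/k\}$ exists and equals $\theta_k$.
\end{lem}

\begin{proof}
Let $p_0=4/5$ for $k=2$, and $p_0=\sqrt{15}-3$ for $k=3$. In both cases
$2p_0(1-p_0)=p_0^k/k=\theta_k$, so the constant $p_0$ attains $\theta_k$. Put
$\lambda=p_0^{k-1}/(4p_0-2)$ and $F(p)=p^k/k+2\lambda p(1-p)$. Then $F'(p_0)=0$.
From $p_0^{k-1}\ge p_0^2\ge2p_0-1$ we get $\lambda\ge1/2$, so
$F''(p)=(k-1)p^{k-2}-4\lambda\le0$ on $[0,1]$. Hence
$\Ex[F(p)]\le F(p_0)=(1+\lambda)\theta_k$, which gives the upper bound.

Let $k\ge4$. By the definition of $c_k$,
\[
p^k+c_k\cdot2p(1-p)\le1\qquad(0\le p\le1).
\]
Taking expectations gives the upper bound $1/(k+c_k)$. Equality holds at $p=1$ and
at the point $p_0$ where the minimum defining $c_k$ is attained. The convex function
$1/p+1+p+\dots+p^{k-2}$ has negative derivative at $1/2$ and positive derivative at
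$2/3$. So $1/2<p_0<2/3$, and $2p_0(1-p_0)>4/9>\theta_k$. Let $p=p_0$ with probability
$\theta_k/(2p_0(1-p_0))$, and $p=1$ otherwise. Then $\Ex[2p(1-p)]=\theta_k$ and
$\Ex[p^k]=1-c_k\theta_k=k\theta_k$.
\end{proof}

The first case of the next lemma is Plotkin's bound \cite{plo}, and the second
extends its proof.

\begin{lem}\label{lem:plotkin}
Let $d\ge\alpha n$, and let the vectors of $U\subseteq\{0,1\}^n$ have pairwise
distance greater than $d$. Suppose that $\alpha=1/2$, or that $\alpha=\theta_k$ and
any $k$ vectors of $U$, not necessarily distinct, have more than $kd$ common zeros.
Then
\[
|U|\le K:=\frac{d+1}{d+1-\alpha n}\le n+1.
\]
\end{lem}

\begin{proof}
Let $U\ne\emptyset$, and let $p_i$ be the fraction of vectors in $U$ that are $0$ in
position $i$. The expected distance of two independent uniform elements of $U$ is
\[
\sum_i2p_i(1-p_i)\ge(d+1)(1-1/|U|).
\]
It suffices to show that the left side is at most $\alpha n$. This is clear for
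$\alpha=1/2$. In the second case, the expected number of common zeros of $k$
independent elements is $\sum_ip_i^k>kd\ge k\theta_kn$. Now apply
Lemma~\ref{lem:theta} to $p_i$ with $i$ uniformly random.
\end{proof}

For self-dual functions and $d$ close to $n/3$ there can be exponentially many
pairwise non-adjacent solutions, so we need a different argument. It rests on the
fact that the squares of a hypercube generate its cycle space over $\mathbb F_2$.
Tim\'ar \cite{tim} uses short generating cycles in a similar way to prove that
boundaries are connected.

\begin{lem}\label{lem:three}
Let $f$ be self-dual and $d\ge\max\{2,n/3\}$. From three solutions $u^1,u^2,u^3$ one
can compute in polynomial time a set $Q\subseteq\{0,1\}^n$, of size bounded by an
absolute constant, such that two of the three are joined by a path of $G_d(f)$ inside
$Q$.
\end{lem}

\begin{proof}
We may assume that the $u^i$ have pairwise distance greater than $d$. Then
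$|u^i-\ol{u^j}|<n-d\le2d$ for $i\ne j$, so we can choose a vector $w^{ij}$ within
distance $d$ of both $u^i$ and $\ol{u^j}$. Partition the positions into $O(1)$ classes
of size at most $d/2$, such that each of the nine vectors $u^i,w^{ij}$ is constant on
each class. Let $Q$ consist of all vectors that are constant on each class. It is
closed under complementation, and we view it as a hypercube with one dimension per
class. Let $H$ be the graph on $Q$ that joins vectors of Hamming distance at most $d$.

Suppose the $u^i$ lie in three different components of the subgraph of $H$ induced by
the solutions. By self-duality, the $\ol{u^j}$ lie in three different components of
the subgraph induced by the non-solutions. Let $X$ be the component of $u^1$ in the
first subgraph, and $Y$ that of $\ol{u^2}$ in the second. For $v,v'\in Q$ put
$\omega(v,v')=1$ if one of them is in $X$ and the other in $Y$, and $\omega(v,v')=0$
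otherwise.

We claim that $\omega$ has even sum along every closed walk in $H$. First consider a
walk inside a clique of $H$. If the clique meets both $X$ and $Y$, it is contained in
$X\cup Y$, and $\omega(v,v')=f(v)\oplus f(v')$ on it. Otherwise $\omega$ vanishes on
it. In both cases the sum is even. Every square of the hypercube $Q$ is a clique of
$H$, so the claim holds for all closed walks along hypercube edges. Finally, any edge
of $H$ can be replaced by a shortest hypercube path between its ends. This keeps the
parity, because the vertices of that path form a clique. The claim follows.

Now consider the closed walk through
\[
u^1,\ \ol{u^2},\ u^3,\ \ol{u^1},\ u^2,\ \ol{u^3},\ u^1
\]
that passes between $u^i$ and $\ol{u^j}$ via $w^{ij}$. The vector $w^{ij}$ lies in the
component of $u^i$ if it is a solution, and in that of $\ol{u^j}$ if not. Either way,
\[
\omega(u^i,w^{ij})+\omega(w^{ij},\ol{u^j})=\omega(u^i,\ol{u^j}),
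\]
which is $1$ exactly for $(i,j)=(1,2)$. So the sum along the walk is $1$, a
contradiction.
\end{proof}

\begin{lem}\label{lem:diam}
Statement 4 holds for types I, II and III.
\end{lem}

\begin{proof}
Suppose every vertex of a graph is within distance $h$ of a set $U$. A shortest path
has at most $2h+1$ vertices within distance $h$ of any one element of $U$. So the
diameter is at most $(2h+1)|U|$.

For type I, let $U$ be a maximal set of pairwise non-adjacent solutions. Then $h=1$,
and $|U|\le K$ by Lemma~\ref{lem:plotkin}.

For type III, let $U$ be a maximal set of pairwise non-adjacent peaks. By
Lemmas~\ref{lem:raise} and~\ref{lem:plotkin}, $|U\setminus\{\one\}|\le K$. On a
shortest coordinatewise increasing path from a solution to a peak, any two consecutive
steps raise the weight by more than $d$. So we can take $h\le2n/d+2\le2/\alpha+2$.

For type II we may assume $n\ge4$, so $d\ge2$. By Lemma~\ref{lem:three}, among any
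three solutions two are at distance $O(1)$ in $G_d(f)$. Applied to the ends and the
middle of a shortest path, this bounds the diameter by a constant.
\end{proof}

Hence $st$-connectivity is in NP for $d\ge\alpha n$: guess the path. For connectivity
this gives only $\Pi_2^p$. We improve that bound by eliminating candidates with random
samples, in the manner of Cai's proof of
$\mathrm S_2^p\subseteq\mathrm{ZPP}^{\mathrm{NP}}$ \cite{cai}. By Bellare, Goldreich and
Petrank \cite{bgp}, an exactly uniform solution of a satisfiable circuit can be sampled
in expected polynomial time with an NP oracle.

\begin{lem}
If $d(n)\ge\alpha n$ for all large $n$, then
$\textup{\textsc{Circ-Conn}}_d(B)\in\mathrm{ZPP}^{\mathrm{NP}}$.
\end{lem}

\begin{proof}
Call the lexicographically last vertex of a component its \emph{leader}, and let
$M=n+3$. There is a deterministic polynomial-time rule that picks a non-leader
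$\mathrm{out}(S)$ from any set $S$ of $M$ solutions. If two elements are adjacent, pick
the smaller one. For type I this always happens, by Lemma~\ref{lem:plotkin}. For
type~II, find two connected elements by searching the set $Q$ of
Lemma~\ref{lem:three}, and pick the smaller one. For type III, if no two elements are
adjacent, Lemma~\ref{lem:plotkin} gives a $k$-tuple from $S\setminus\{\one\}$ with at
most $kd$ common zeros. Find it by trying all tuples and apply Lemma~\ref{lem:raise}.

We maintain a set $U$ of solutions that contains all leaders. Initially it is the set
of all solutions. While $|U|\ge2M$, sample a uniform $(M-1)$-element subset $S$ of $U$,
and delete all $u\in U\setminus S$ with $\mathrm{out}(S\cup\{u\})=u$. Given the earlier
samples, membership in $U$ is decidable in polynomial time. So both the size test and
the sampling can be done with the oracle.

For uniform $u\in U\setminus S$, the pair $(S\cup\{u\},u)$ is a uniform $M$-set with a
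uniform element. The expected number of deletions is therefore
$(|U|-M+1)/M\ge|U|/(2M)$. By Markov's inequality, the loop is still running after $j$
rounds with probability at most $2^n(1-1/(2M))^j$. So it takes expected polynomial
time.

When it stops, list $U$ with the oracle, and ask for each pair in $U$ whether it is
connected. These are NP queries. As $U$ meets every component, the answers decide
connectivity.
\end{proof}

\begin{lem}
If $\alpha n\le d(n)\le(\beta-\varepsilon)n$ for all large $n$, then
$\textup{\textsc{st-BF-Conn}}_d(B)$ is \textup{NP}-hard, and
$\textup{\textsc{BF-Conn}}_d(B)$ is \textup{NP}-hard and \textup{coNP}-hard.
\end{lem}

\begin{proof}
Let $\phi_1,\phi_2$ be 3-CNF-formulas in $\nu$ variables $y$. By conjoining a new
variable we may assume $\phi_1(\zero)=0$. Add $m=\Theta(\nu)$ variables $z$, with $m$
odd, and for type I one further variable $x_n$. Let $n$ be the total number of
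variables and $d=d(n)$. Put $T=(m-1)/2$ for type II and $T=d$ otherwise, and let
$j=T+1-d$. If $m/\nu$ exceeds a suitable constant, then
\[
3\le d\le(\beta-\varepsilon/2)m,\qquad 1\le j\le T<m,\qquad j+\nu\le d.
\]
For type II, the last inequality follows from $d\ge m/3$.

\emph{Step 1.} Call $|z|$ the level of $(y,z)$. Define $f(y,z)$ as $\phi_1(y)$ on
level $0$, as $\phi_2(y)$ on level $j$, and as $0$ on the other levels up to $T$. Above
level $T$, let $f(y,z)=\neg f(\ol y,\ol z)$ for type II, and $f(y,z)=1$ otherwise.

All levels above $T$ consist entirely of solutions, except possibly the levels
$m-j=T+d$ and $m$ for type II. A full level is connected by steps of size at most $2$.
Since $d\ge3$, the solutions above level $T$ form a connected set, which includes all of
level $T+1$. None of them is adjacent to level $0$. A solution on level $j$ is adjacent
to a solution on level $T+1$ and to all solutions on level $0$.

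So $G_d(f)$ is connected iff $\phi_1$ is unsatisfiable or $\phi_2$ is satisfiable. For
$\phi_1=y_1$, the solution $(\one,\zero)$ is connected to a fixed vector on level $T+1$
iff $\phi_2$ is satisfiable.

\emph{Step 2.} The function $f$ has a standard formula of logarithmic depth, and we
apply Lemma~\ref{lem:trans}. For type I, use $f\wedge x_n$ in case (a). For type II,
negate variables so that a vector on level $T+1$ becomes $\one$. This preserves distances
and self-duality, and case (b) applies. For type III, we have $f(\zero)=0$, and every
non-solution has $|z|\le(1/k-\varepsilon/2)m$. So Lemma~\ref{lem:guard} with $b=1$,
$C=\{0\}$ and $\sigma=1/k$ supplies $\mu(z)\le f$ for case (c).
\end{proof}

This proves statements 2 and 4.

\subsection{The Hard Side}

All four problems are in PSPACE, since paths can be guessed step by step and Savitch's
theorem applies. For the lower bounds we simulate single flips by steps of size $d$.

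We use the following form of Zyablov's codes \cite{zya}. \emph{For every
$\varepsilon>0$ there are $\gamma'>0$ and a power $q$ of $2$ such that, for every
$J\ge1$, one can construct in time polynomial in $J$ a generator matrix of an
$\mathbb F_q$-linear code of length $J$, dimension at least $\gamma'J$, and minimum
distance at least $(1-\varepsilon)J$.} These are Reed--Solomon codes concatenated with
Gilbert--Varshamov codes of logarithmic length and padded with zeros. For bounded $J$ a
repetition code suffices.

\begin{lem}\label{lem:sim}
For $B$ of type I, II or III and $\varepsilon>0$ there is $\gamma>0$ with the following
property. Let $n$ be large, let $1\le d\le(\alpha-\varepsilon)n$, and let $\phi$ be a
3-CNF-formula with $\nu\le\gamma n$ variables and $\phi(\zero)=1$. In time polynomial in
$n+|\phi|$ one can construct a $B$-formula $\phi'$ with $n$ variables, and evaluate a map
from the solutions of $\phi$ to those of $\phi'$, such that this map
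\begin{enumerate}
\item induces a bijection between the components of $G_1(\phi)$ and of $G_d(\phi')$,
\item shrinks shortest-path distances by a factor of at most $2$.
\end{enumerate}
\end{lem}

We first encode pairs of neighboring solutions with an error-correcting code. Encoded
copies of neighboring configurations are also used in proofs of inapproximability for
reconfiguration \cite{ho,km}. Then, as in \cite{sch}, we add a connected set of
solutions that puts the function into $[B]$, and attach it to one known solution. Apart
from this attachment, the added set has to stay at distance greater than $d$ from the
code. This requirement determines how large $d$ can be.

\begin{proof}
Assume $\varepsilon<\min\{\alpha,1/3\}$. Let $\sigma=\alpha-\varepsilon/2$, and take
$q,\gamma'$ as above. Let $\lambda=2/3$ for type II and $\lambda=1$ otherwise.

\emph{Step 1: an inner code.} For types I and II let $p$ be the constant $1/2$. For type
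III, Lemma~\ref{lem:theta} and a small perturbation give a random variable $p$ with
finitely many rational values, taken with rational probabilities, such that
$\Ex[2p(1-p)]\ge\sigma$ and $\Ex[p^k]\ge k\sigma$.

Draw a column of $q$ bits by first drawing $p$ and then making each bit $0$
independently with probability $p$. All probabilities are rational. So there is a
$q\times b$ matrix in which each column occurs with relative frequency equal to its
probability. Let $C$ be its set of rows. Any two rows have distance
$e=b\,\Ex[2p(1-p)]$, and $\lambda e/b\ge\sigma$. The rows are distinct and have equal
weight. Hence:
\begin{itemize}
\item[(C)] $\zero\notin C$ and $e\le b/2$. For type III, any $k$ words of $C$, not
necessarily distinct, have at least $k\sigma b$ common zeros.
\end{itemize}
If $d<3e$, which we call the \emph{small case}, we instead use
$C=\{10^{b-1},\,1^{d+1}0^{b-d-1}\}$, with $q=2$, $e=d$, and a new constant $b$. Since
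$k\sigma<1$ for type III, (C) holds if $b$ is large enough. Altogether only finitely
many codes $C$ occur.

\emph{Step 2: encoding the solution graph.} Put
\[
N=\Bigl\lfloor\frac{\lambda n-1}{2b}\Bigr\rfloor,\qquad \ell=2bN,\qquad m=n-\ell,\qquad
P=C^{2N}\subseteq\{0,1\}^\ell.
\]
Then $\ell=\lambda n-O(1)$ and $m\ge(1-\lambda)n+1$. Let
$J=\min\{\lfloor d/e\rfloor,N\}$, and take the above outer code of length $J$. In the
small case $J=1$, and we take $\mathbb F_2$ itself. Identify $\mathbb F_q$ with $C$ so
that $0$ corresponds to a word of largest weight.

As binary words, distinct outer codewords have distance at most $Je\le d$. Their
distance also exceeds $d/2$. In the small case it equals $d$. If
$J=\lfloor d/e\rfloor\ge3$, it is at least $2Je/3\ge(J+1)e/2>d/2$. If $J=N$, it is at
least
\[
(1-\varepsilon)Ne\ge(1-\varepsilon)\sigma n/2-O(1)
\ge(\alpha-\varepsilon+\varepsilon^2/2)n/2-O(1)>d/2,
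\]
where we used $\alpha\le1/2$.

For $u\in\{0,1\}^\nu$ define $E(u)\in C^N$ as follows. Pad $u$ with zeros, cut it into
$\lfloor N/J\rfloor$ messages for the outer code, encode each, and fill up with the
symbol $0$. There is room for at least $\gamma'N/2\ge\gamma n$ bits, for a suitable
constant $\gamma>0$. Then
\[
u\ne v\ \Longrightarrow\ |E(u)-E(v)|>d/2,\qquad
|u-v|=1\ \Longrightarrow\ |E(u)-E(v)|\le d.
\]
Write $\langle u,u'\rangle$ for the concatenation of $E(u)$ and $E(u')$, and let
\[
R=\{\langle u,u'\rangle:\ \phi(u)=\phi(u')=1,\ |u-u'|\le1\}\subseteq P.
\]
The vector $t=\langle\zero,\zero\rangle\in R$ has the largest weight in $P$.

In the graph $G_d(R)$, each vertex $\langle u,u'\rangle$ is equal or adjacent to
$\langle u,u\rangle$ and to $\langle u',u'\rangle$. Conversely, if $\langle u,u'\rangle$
and $\langle v,v'\rangle$ are adjacent, then $u=v$ or $u'=v'$, so $u$ and $v$ have
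distance at most $2$ in $G_1(\phi)$. Thus $u\mapsto\langle u,u\rangle$ has properties 1
and 2 as a map into $G_d(R)$.

Membership in $R$ has a standard formula of depth $O(\log(n+|\phi|))$. Indeed, each
symbol is a function of one block, and by linearity each message bit is a parity of bits
of symbols. So we can recover the only candidates $u,u'$, encode them again, compare the
result with the input, and test the conditions defining $R$.

\emph{Step 3: entering the clone.} We use $\ell$ variables $y$ and $m$ variables $z$. We
will define $f(y,z)$ so that its solution set is the disjoint union of $R\times\{\zero\}$
and a set $W$ with the following properties.
\begin{itemize}
\item[(W1)] $W\cup\{(t,\zero)\}$ induces a connected subgraph of $G_d(f)$.
\item[(W2)] Every $(y,z)\in W$ has $y=t$ or has Hamming distance greater than $d$ from
$P\times\{\zero\}$.
\end{itemize}
By (W2), if $y\in R$ and $(y,\zero)$ has a neighbor in $W$, then $|y-t|\le d$. So
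replacing every vertex of $W$ by $(t,\zero)$ turns a walk in $G_d(f)$ into a walk in
$R\times\{\zero\}$ that is no longer. Together with (W1), this shows that
$y\mapsto(y,\zero)$ preserves distances and induces a bijection between the components
of $G_d(R)$ and $G_d(f)$. It remains to choose $W$ and to find a $B$-formula for $f$, up
to negation of variables.

\smallskip
\emph{Type I.} Let $W=\emptyset$. Negate variables so that $(t,\zero)$ becomes $\one$.
Then every solution has last coordinate $1$, and Lemma~\ref{lem:trans}(a) applies.

\smallskip
\emph{Type II.} Let $\rho(y)$ be the Hamming distance from $y$ to $P$. By (C), any two
elements of $P$ have distance at most $\ell/2$, so $\rho(y)+\rho(\ol y)\ge\ell/2$. Put
$a(y)=\max\{3,\,d+1-\rho(y)\}$. Since $d\le(1/3-\varepsilon)n$ and $\ell/2=n/3-O(1)$, for
large $n$ we have
\[
a(y)+a(\ol y)\le\max\{6,\ d+4,\ 2d+2-\ell/2\}\le n/3\le m.
\]
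Let $\tau(y)=a(y)$ if $y_1=0$, and $\tau(y)=m+1-a(\ol y)$ if $y_1=1$. Then
\[
\tau(y)+\tau(\ol y)=m+1,\qquad 3\le a(y)\le\tau(y)\le m-2.
\]
Define $g(y,z)=1$ iff $|z|\ge\tau(y)$. By the first identity, $g$ is self-dual. The set
\[
A=(R\times\{\zero\})\cup(\{t\}\times\{0,1\}^m)
\]
contains no complementary pair, because $P$ contains none. Let $f$ be $1$ on $A$, $0$ on
the complements of the vectors in $A$, and equal to $g$ elsewhere. Then $f$ is self-dual.
Let $W=f^{-1}(1)\setminus(R\times\{\zero\})$.

If $(y,z)\in W$ and $y\ne t$, then $|z|\ge\tau(y)\ge d+1-\rho(y)$. This is (W2).

For (W1), consider for each $y$ the fiber of $W\cup\{(t,\zero)\}$ over $y$. Over $t$ it is
the whole cube, and over $\ol t$ it is empty. Over any other $y$ it is
$\{z:|z|\ge\tau(y)\}$, possibly without $\one$. Such a set contains all vectors of weights
$m-2$ and $m-1$, and is connected by single flips. Fix $z^*$ of weight $m-1$. The vectors
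$(y,z^*)$ with $y\ne\ol t$ meet all nonempty fibers. They form a hypercube with one vertex
removed, which is connected. This proves (W1).

As $\rho$ is a sum of terms that each depend on one block, $f$ has a standard formula of
logarithmic depth. Negate variables so that $(t,\zero)$ becomes $\one$, and apply
Lemma~\ref{lem:trans}(b).

\smallskip
\emph{Type III.} With the excess taken with respect to $C$, let
\[
W_0=\{(y,z):\ \ex(y)+|z|>d\},\qquad W=W_0\cup\{(t,z):z\ne\zero\}.
\]
(W2) holds because the excess is at most the distance to $P$.

The set $W_0$ is closed upwards, hence connected, and $\{t\}\times\{0,1\}^m$ is connected
as well. By (C), $t$ has at least $k\sigma\ell\ge d$ zeros. Obtain $y$ from $t$ by setting
$d$ of them to $1$. Since $t$ has the largest weight in $P$, we get $\ex(y)\ge|y|-|t|=d$.
So for any $z\ne\zero$, the vector $(y,z)$ lies in $W_0$ and is adjacent to $(t,z)$. This
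proves (W1).

As the excess is a sum over blocks, $f$ has a standard formula of logarithmic depth. We
have $f(\zero)=0$ because $\zero\notin C$. For large $n$, every non-solution satisfies
$\ex(y)\le d\le\sigma'\ell$ with $\sigma'=\alpha-3\varepsilon/4<\sigma$. So
Lemma~\ref{lem:guard} supplies a $B$-formula $\mu(y)\le f$ of logarithmic depth, and
Lemma~\ref{lem:trans}(c) applies.
\end{proof}

For statement 3, take the formula of Lemma~\ref{lem:gop1}, with $\nu$ variables, and negate
variables so that one of its two given solutions becomes $\zero$. Choose $n=O(\nu)$ large
enough, compute $d(n)$, and apply Lemma~\ref{lem:sim}. This is a reduction to both
problems. For statement~5, do the same with the formula of Lemma~\ref{lem:gop2} for
$\nu=2\lfloor\gamma n/2\rfloor$ and any of its solutions. The resulting diameter is at least
$2^{\nu/2-1}$. Theorem~\ref{thm:main} is now proved.

\section{The Connectivity of Quantified Formulas}

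A \emph{quantified $B$-formula} has the form $Q_1w_1\cdots Q_rw_r\,\varphi(w,x)$, with
$Q_i\in\{\exists,\forall\}$ and a $B$-formula $\varphi$. Its solution graph is that of the
function of the $n$ free variables $x$. For $d=1$, the dichotomy is proved in
\cite[Section~5]{sch}. For larger steps, all hard sets $B$ have the same thresholds, and
PSPACE-hardness persists after the diameter has become bounded.

\begin{thm}
Let $B$ be a finite set of Boolean functions, $d$ a step function, and $\varepsilon>0$.
\begin{enumerate}
\item If $B\subseteq\cl M$ or $B\subseteq\cl L$, then connectivity and $st$-connectivity of
$G_{d(n)}$ for quantified $B$-formulas are in \textup{P}, and the diameter is $O(n/d(n))$.
\item Otherwise,
\begin{enumerate}
\item both problems are \textup{PSPACE}-complete if $d(n)\le(1-\varepsilon)n$ for all
large $n$,
\item statements 4 and 5 of Theorem~\ref{thm:main} hold for quantified $B$-formulas with
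$\alpha=1/2$, and one quantifier suffices in statement 5.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
1. Quantifiers preserve monotonicity. Quantifying a variable of an affine function leaves
the function unchanged or makes it constant, and the result can be computed in polynomial
time. So the proof of Lemma~\ref{lem:type0} applies.

2. Here $[B]$ contains $\cl S_{12}$, $\cl D_1$ or $\cl S_{02}$. Let $F$ have a standard
formula of logarithmic depth, with $F\le x_n$ and $F(\one)=1$. Its dual $F^*$, obtained by
negating all inputs and the output, satisfies $F\le x_n\le F^*$. Therefore
\[
F\ \equiv\ \forall v\,\bigl((\neg v\wedge F)\vee(v\wedge F^*)\bigr)
\ \equiv\ \forall v\,(F\vee v).
\]
The three quantifier-free parts satisfy the conditions on $f$ in cases (a), (b) and (c) of
Lemma~\ref{lem:trans}, the last with $\mu=v$. So $F$ can be written in polynomial time as a
$B$-formula with at most one quantifier. In particular, this holds for the type I functions
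of Lemma~\ref{lem:sim}. The type I bound of Lemma~\ref{lem:diam} holds for all Boolean
functions, and (b) follows.

For (a), membership in PSPACE holds as before, since quantified formulas can be evaluated in
polynomial space. Given an instance of a PSPACE-complete problem, compute both the formula of
Lemma~\ref{lem:gop1} and an equivalent closed formula $\Phi=Q_1w_1\cdots Q_rw_r\,\chi(w)$
with $\chi$ in 3-CNF. Choose $n$ large enough for Lemma~\ref{lem:sim} with type I and step
sizes up to $n/3$, and so that $d(n)\le n-2$. If $d(n)\le n/3$, use that lemma. Otherwise
write $x=(z,x_n)$ and take $Q_1w_1\cdots Q_rw_r\,F$ with
\[
F=x_n\wedge\bigl((z=\zero)\vee(|z|>d(n))\vee(|z|=1\wedge\chi(w))\bigr).
\]
If $\Phi$ is true, the solution graph is connected. If $\Phi$ is false, the solution
$(\zero,1)$ is isolated, and so is not connected to the solution $\one$.
\end{proof}

\section{Future Directions}

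Theorem~\ref{thm:main} locates both thresholds, but does not describe step sizes that
approach them from below. For type I, the window below $n/2$ is related to the size of
binary codes just outside the range of Plotkin's bound. It would be interesting to know the
width of the window for the other types.

In the intermediate range we have determined the complexity of connectivity only up to
randomized Turing reductions. Its many-one complexity remains open, and may depend on the type
and on $d/n$. The self-dual case is a natural first target, since by Lemma~\ref{lem:three} the
graph then has at most two components.

Finally, one can ask for the corresponding thresholds for conjunctions of constraints in the
framework of \cite{gop,csp}, and for circuits over larger domains.

\end{document}
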